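# Limits of Deterministic Single-Offer Procurement Auctions for Budget-Feasible Submodular Welfare Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study budget-feasible procurement auctions that make one price offer to each seller and choose the winners afterwards. For monotone submodular valuations, Zhang et al. (NeurIPS 2026) gave a deterministic auction of this kind that handles the sellers online and obtains welfare at least $f(S^*)/\mu-c(S^*)$ with $\mu=8.52$. They asked whether their guarantees are tight.

We prove that every deterministic single-offer auction that follows a prescribed order has $\mu\ge(5+\sqrt{29})/2>5.19$, even for additive valuations known in advance. The bound rises to $3+2\sqrt2>5.82$ for online auctions whose offers, like theirs, increase strictly with the seller's value until they reach the budget. We give an auction in this class with $\mu=6$. For non-monotone submodular valuations, it improves their ratios from 24.52 to 18 deterministically and from 23.2 to 17.49 in expectation.

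Two further results are tight. In large markets with monotone submodular valuations, the optimal deterministic single-offer ratio is the root $3.146\ldots$ of $\mu=2+\ln\mu$. Deterministic online single-offer auctions with a constant ratio need $n-O(1)$ value queries for monotone valuations and $2n-O(1)$ for non-monotone ones.

## 1 Introduction

In budget-feasible procurement, introduced by Singer [14], a buyer hires sellers with private costs and may pay at most $B$ in total. Most of the literature maximizes the buyer's value $f(S)$. Cui et al. [7] considered the welfare $f(S)-c(S)$ for submodular $f$. Their clock auction lowers prices over many rounds and guarantees, up to a small additive loss, welfare $f(S^*)/\mu-c(S^*)$ for a constant $\mu$.

Zhang et al. [16] showed that much less interaction suffices. Their auction meets the sellers once, in an arbitrary order. It spends one or two value queries on each seller, makes a single offer, and finally hires some of those who accepted. Its ratios are nevertheless better than those of [7]. The authors left tightness and lower bounds open.

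To our knowledge, the best lower bound available for deterministic auctions in this format is $1+\sqrt2$, which holds for all deterministic truthful mechanisms [6, 8]. It does not tell us how much of the ratio 8.52 is caused by the format. We show that most of it is.

### 1.1 Our Contributions

We use the model of [16], in which costs may exceed the budget. All our lower bounds concern deterministic single-offer auctions.

- **Prescribed order.** The ratio is at least $5.19$, even for known additive valuations and with unlimited computation. It is at least $3+2\sqrt2$ for online auctions that are *plateau-free*, meaning that they do not offer exactly $B/2$ on a whole interval of values (Theorem 4.1). The auction of [16] is plateau-free.
- **A nearly matching auction.** We give a plateau-free online auction with ratio 6 for monotone submodular valuations, within 3% of the best possible in that class. It also improves both non-monotone ratios of [16] (Theorem 6.1).
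- **Adaptive order.** If the auction chooses the order, the ratio is still at least $7/2$. In large markets with monotone submodular valuations, the optimal ratio is exactly $3.146\ldots$, whoever chooses the order (Theorems 4.2 and 6.2).
- **Queries.** Among deterministic online auctions, the query counts of [16] are optimal up to an additive constant (Theorem 4.3).

**Table 1.** Bounds for single-offer auctions with submodular valuations. All upper bounds are attained online.

| Setting | Zhang et al. [16] | New upper bound | New lower bound |
|---|---|---|---|
| Ratio: monotone, det., prescribed order | 8.52 | **6** | **5.19** |
| Ratio: monotone, det., online, plateau-free | 8.52 | **6** | **5.82** |
| Ratio: monotone, det., large market | – | **3.146…** | **3.146…** |
| Ratio: non-monotone, det., prescribed order | 24.52 | **18** | 5.19 |
| Ratio: non-monotone, rand. | 23.2 | **17.49** | – |
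| Queries: monotone, det., online | $n+2$ | $n$ | $n-\mu$ |
| Queries: non-monotone, det., online | $2n+2$ | $2n$ | $2n-O(\mu^2)$ |

### 1.2 Technical Overview and Novelty

After a single offer, a seller who accepted may have cost zero, and a seller who rejected may cost barely more than the offer. The optimum can therefore contain all accepting sellers together with a full budget of rejecting ones. Our main adversary presents slowly increasing values and accepts only prices above $B/2$, so that no two accepting sellers can both be hired. Stopping at any moment, possibly after a short endgame, limits how fast the accepted values can grow. A recurrence shows that this limit cannot be respected for long.

The auction of [16] loses a factor of two when it cuts an over-budget suffix of its candidates into two parts. We instead tie prices to the best affordable set found so far. Accepting sellers are packed into consecutive bundles, and two bundles may be hired together even if they are far apart in the order. The main step is a packing lemma: one or two bundles always carry a third of all accepted value.

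## 2 Related Work

For value maximization, Chen et al. [6] proved the lower bound $1+\sqrt2$. Eden et al. [8] transferred it to welfare, and Lemma 4.1 is the analogous transfer for our benchmark, which comes from regularized submodular maximization [13]. Eden et al. also gave a deterministic sealed-bid $(2+\sqrt2)$-approximation for additive welfare. Since $2+\sqrt2<7/2$, no deterministic single-offer auction matches it.

Balkanski et al. [2] designed deterministic budget-feasible clock auctions. They also ruled out constant ratios for deterministic posted prices, where every accepting seller must be hired. Han et al. [12] and Han and Lu [11] price each seller by comparing its marginal value with the value accumulated so far. The auction of [11] has ratio 3.796 for monotone submodular value maximization, but it uses a screening offer and reorders the sellers. Our lower bounds also hold for the value objective, so these two features cannot both be dropped. Our large-market auction is a simplified form of this style of pricing.

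The constant $3.146\ldots$ appears in the work of Chan et al. [5] on online submodular maximization with free disposal under a cardinality constraint, where it is optimal among deterministic monotone algorithms. Recurrences like Lemma A.1, with thresholds $4$ and $3+2\sqrt2$, are familiar from preemptive online problems [1, 15]. These models have no private costs or prices.

For non-monotone valuations we use two candidate sets or subsampling exactly as in [16], which builds on [4, 9]. Welfare guarantees for procurement without a budget are due to Deng et al. [10]. Bundles are formed by the classical next-fit rule (see [3]).

## 3 Preliminaries

There is a set $N$ of $n$ sellers with private costs $c(v)\ge0$. The valuation $f:2^N\to\mathbb R_{\ge0}$ is submodular with $f(\emptyset)=0$, and "non-monotone" means not necessarily monotone. We scale money so that $B=1$. Write $f(v\mid X)=f(X\cup\{v\})-f(X)$ and $f_{\max}=\max_v f(\{v\})$. Costs and prices of sets are sums.

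Let $S^*$ maximize $f(T)-c(T)$ subject to $c(T)\le1$. An auction with winner set $S$ has *ratio* $\mu\ge1$ if, on every instance,
$$f(S)-c(S)\ \ge\ f(S^*)/\mu-c(S^*).\tag{1}$$
For randomized auctions, the left side is taken in expectation. The auction has *large-market ratio* $\mu$ if (1) holds after subtracting $Cf_{\max}$ on the right, for a constant $C$ independent of the instance.

A *single-offer auction* approaches sellers one at a time and offers each at most one price $p(v)\in[0,1]$. The seller accepts if and only if $c(v)\le p(v)$. The auction then hires an *affordable* set, that is, a set of accepting sellers with total price at most 1, and pays the offered prices. A response cannot change the seller's own price, so such auctions are truthful and individually rational. We may assume that every seller gets an offer, since an auction can offer 0 and ignore the answer.

We distinguish three classes, each contained in the one before.

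- An *adaptive-order* auction knows $f$ and chooses whom to approach next.
- A *fixed-order* auction knows $f$, but the instance prescribes the order.
- An *online* auction follows the prescribed order and learns $f$ only through value queries on sellers who have arrived. It makes each offer before the next arrival.

An online auction is *plateau-free* if, on additive instances, after no history does it offer exactly $1/2$ for every value of the next seller in an interval of positive length. This holds whenever the offer increases strictly with the value until it reaches 1.

## 4 Lower Bounds for Deterministic Single-Offer Auctions

Section 4.1 sets up the adversary, and Sections 4.2–4.4 prove the bounds. Omitted proofs are in the appendices.

### 4.1 General Properties of Single-Offer Auctions

The first lemma removes the costs from (1).

**Lemma 4.1.** *Let $c(T)\le 1$. Ratio $\mu$ implies $f(T)\le\mu(f(S)+1)$, and large-market ratio $\mu$ implies $f(T)\le\mu(f(S)+1+Cf_{\max})$.*

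Given an auction with ratio $\mu$ and any $\nu>\mu$, choose $H$ with $1-\mu/H\ge\mu/\nu$. When we refute a ratio, we measure values in units of $H$, while prices and costs stay in units of the budget. Lemma 4.1 then gives
$$f(T)\le\nu f(S)\qquad\text{whenever } c(T)\le1\text{ and } f(T)\ge1.\tag{2}$$

Now let $f$ be additive, and let an adversary choose the responses. At any moment, let $V$ be the total value of the accepting sellers and $W$ the largest value of an affordable set.

**Lemma 4.2 (Stopping).** *At any moment, every set $R$ of rejecting sellers with $p(R)<1$ and $V+f(R)\ge1$ satisfies $V+f(R)\le\nu W$.*

*Proof.* Give the accepting sellers cost 0. Give the members of $R$ costs slightly above their offers, with $c(R)\le1$. Give every other seller, including those not yet approached, cost 2. On this instance the deterministic auction repeats the history and obtains no further acceptance, so $f(S)\le W$. Apply (2) to $R$ together with the accepting sellers. ∎

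### 4.2 Lower Bounds for a Prescribed Order

Suppose that all accepted prices exceed $1/2$. The adversary can then continue in a way that adds more than $W$ to the optimum at little benefit to the auction. The threat of this continuation strengthens Lemma 4.2.

**Lemma 4.3 (Endgame).** *Let $\nu\ge2$ and $\eta>0$. Suppose that all accepted prices exceed $1/2$, that the largest accepted value is $a\ge1$, and that a seller of value $y$ has rejected a price of at most $1/2$. If the adversary can present $\lceil1/\eta\rceil+2$ further sellers, then*
$$V+y\le(\nu-1-1/\nu+\eta)\,a.$$
*The further values, divided by $a$, lie in a finite set that depends only on $\nu$ and $\eta$.*

**Theorem 4.1.** *Even for additive valuations:*

*(i) every deterministic fixed-order single-offer auction has ratio at least $(5+\sqrt{29})/2$;*

*(ii) every deterministic plateau-free online single-offer auction has ratio at least $3+2\sqrt2$.*

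*Proof.* Suppose that the ratio $\mu$ is below the stated bound. Choose $\nu>\max\{\mu,5\}$ that is also below it.

- For (i), let $d=1$ and $\kappa=\nu-1-1/\nu+\eta$. Since $\nu^2-5\nu-1<0$, we can choose $\eta>0$ with $\kappa<4$.
- For (ii), let $d=2$ and $\kappa=\nu$.

In both cases $1\le\kappa<(1+\sqrt d)^2$. Take $\gamma>1$ from Lemma A.1. For now, let the adversary choose each value when the seller arrives.

The adversary presents increasing values starting from 1, and accepts exactly the prices above $1/2$. In (i), each value is $\gamma$ times the previous one. In (ii), the factor lies in $[\gamma^{1/4},\gamma^{1/2}]$ and is chosen so that the offer differs from $1/2$. This is possible because the auction is plateau-free.

Let $a_1<a_2<\cdots$ be the accepted values, and let $V_i=a_1+\dots+a_i$. By Lemma 4.2 the first seller accepts. No two accepting sellers are jointly affordable, so $W=a_i$ between the $i$-th acceptance and the next. Lemma 4.2 gives $V_i\le\nu a_i$. It also bounds every value rejected in this period by $\nu a_i$, so the next acceptance comes after boundedly many sellers.

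Consider the moment just before the seller of value $a_{i+1}$ is presented. The preceding $d$ sellers (or all preceding sellers, if there are fewer) have values at least $a_{i+1}/\gamma$. If one of them accepted, then $a_{i+1}\le\gamma a_i$. Otherwise
$$V_i+d\,a_{i+1}/\gamma\le\kappa a_i .$$
In (i), this follows from Lemma 4.3. In (ii), it follows from Lemma 4.2, because both rejected prices are strictly below $1/2$.

By Lemma A.1, these conditions can hold for only boundedly many acceptances. This is a contradiction when $n$ is large.

It remains to fix the valuation in advance in (i). Including all endgames, the adversary presents at most $D$ sellers with values in a finite set $X$, where $D$ and $X$ do not depend on the auction. Take the instance consisting of $D$ consecutive blocks, each with one seller of every value in $X$. At step $t$, the adversary uses the required seller of block $t$ and lets the rest of that block reject. The argument applies unchanged to this fixed valuation. ∎

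### 4.3 Lower Bounds for an Adaptive Order

The order is irrelevant when all sellers have value 1. For such sellers we use the following *level adversary*. The level $k$ starts at 0. At level $k$, an offer is accepted if and only if it is at least $1/(k+1)$. After $k+1$ rejections at level $k$, the level increases by one.

At level $k\ge1$, the $k$ sellers who rejected at the previous level have total price below 1. Let $W_i$ be the largest size of an affordable set among the first $i$ accepting sellers. Whenever $i$ sellers have accepted and the level is $k$, Lemma 4.2 gives
$$i+k\le\nu W_i.\tag{3}$$
Let $\mu_\infty=3.146\ldots$ be the root greater than 1 of $\mu=2+\ln\mu$.

**Theorem 4.2.** *Every deterministic adaptive-order single-offer auction has ratio at least $7/2$ and large-market ratio at least $\mu_\infty$, even for additive valuations with equal values.*

*Proof.* Let $k_i$ be the level at the $i$-th acceptance, so that its price satisfies $p_i\ge1/(k_i+1)$.

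*General markets.* Suppose that (3) holds with $\nu<7/2$. Since $W_i\le i$, the level is bounded in terms of the number of acceptances, and so is the number of rejections. For large $n$ there are therefore at least seven acceptances. Just before acceptance $i+1$, inequality (3) reads $i+k_{i+1}\le\nu W_i$. We apply it five times, using that levels never decrease.

1. $W_0=0$ gives $k_1=0$. So $p_1=1$ and $W_2=1$.
2. Hence $k_3\le1$. So $p_2,p_3\ge1/2$ and $W_4\le2$.
3. Hence $k_5\le2$. So $p_4,p_5\ge1/3$ and $W_5\le2$.
4. Hence $k_6\le1$. So the first six prices are at least $1/2$ and $W_6\le2$.
5. Hence $k_7=0$. So the first seven prices equal 1 and $W_7=1$.

The last conclusion contradicts (3).

*Large markets.* Suppose that the large-market ratio is $\mu<\mu_\infty$. The costs in the proof of Lemma 4.2, combined with the second part of Lemma 4.1, replace (3) by
$$i+k\le\mu W_i+C_0,\qquad C_0=\mu(1+C).\tag{4}$$
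Put
$$\delta=\min_{b}\big[1+b-\mu(1-e^{-b})\big]=2+\ln\mu-\mu>0 .$$
Suppose that $k_j+1\le b(j+D)$ for all $j$, where $b>0$ and $D\ge0$. If $\ell$ of the first $i$ accepting sellers are affordable, then
$$1\ge\sum_{j=i-\ell+1}^{i}\frac1{b(j+D)}\ge\frac1b\ln\frac{i+1+D}{i-\ell+1+D}.$$
Thus $W_i\le(1-e^{-b})(i+1+D)$. By (4),
$$k_i+1\le(b-\delta)\,i+\mu(1+D)+C_0+1\qquad\text{for all } i.$$
So a linear bound of slope $b>0$ implies one of slope $b-\delta$.

By (4) and $W_i\le i$, a linear bound holds with any slope $b\ge\mu$. Start from an odd multiple of $\delta/2$. After finitely many steps we obtain $k_i+1\le D'-\delta i/2$, with $D'$ independent of $n$. This bounds the number of acceptances. Inequality (4) then bounds the level and the number of rejections, which is impossible for large $n$. ∎

### 4.4 Lower Bounds on Query Complexity

One query per seller is too few for non-monotone valuations. A singleton query cannot show whether the seller is redundant. Any other query cannot show whether another seller in the queried set cancels its value.

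**Theorem 4.3.** *A deterministic online single-offer auction with ratio $\mu$ for additive valuations makes at least $n-\mu$ value queries in the worst case. If it has ratio $\mu$ for all non-negative submodular valuations, it makes at least $2n-2m(m+1)$, where $m=\lceil2\mu\rceil$.*

The proof is in Appendix B.3.

## 5 A Single-Offer Auction with Paired Bundles

Algorithm 1 keeps $l$ candidate sets, each split into consecutive bundles of total price at most 1. It records the marginal value $x(v)$ of each seller on arrival, and $x(X)$ denotes the sum over $X$. It also keeps an affordable incumbent $S$ with recorded value $L$.

> **Algorithm 1.** Parameters: $l\in\{1,2\}$ and $\theta\in(0,1]$.
>
> Start with $A_1=\dots=A_l=S=\emptyset$ and $L=0$. For each arriving seller $v$:
>
> 1. Let $j$ be the smallest index maximizing $f(v\mid A_j)$, and set $x(v)=f(v\mid A_j)$. If $x(v)\le0$, skip $v$.
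> 2. Set $K=\max\{3L,6\}$ and offer $p(v)=\min\{1,x(v)/K\}$.
> 3. If $v$ accepts, then with probability $\theta$ do the following.
>    - Add $v$ to $A_j$. Put it in the last bundle of $A_j$ if that bundle remains affordable, and otherwise open a new bundle.
>    - Consider the bundle of $v$ and its union with each earlier bundle of $A_j$. Among these sets, let $X$ be an affordable one with the largest $x(X)$. If $x(X)>L$, set $S=X$ and $L=x(X)$.
>
> Return $S$ and pay the offered prices.

The auction is online and makes at most $ln$ queries. Submodularity gives $f(X)\ge x(X)$ for $X\subseteq A_j$, with equality for $X=A_j$. Also $p(v)\le x(v)/6$. Hence
$$f(S)\ge L,\qquad c(S)\le p(S)\le\min\{1,L/6\}.\tag{5}$$
So the auction is budget-feasible and leaves the buyer a non-negative surplus. Its deterministic versions are plateau-free.

## 6 Performance Analysis

From now on, $A_j$, $S$ and $L$ denote final values, and $K=\max\{3L,6\}$.

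### 6.1 General Properties of the Candidate Sets

**Lemma 6.1 (Packing).** *Let $x_1,\dots,x_m>0$ and $p_1,\dots,p_m\in(0,1]$ satisfy $p_t+p_{t+1}>1$ for all $t<m$. Let $L_t$ be the largest total $x$-value of at most two indices in $\{1,\dots,t\}$ with total $p$-value at most 1, and let $L_0=0$. If $x_t\ge3p_tL_{t-1}$ for all $t$, then $\sum_t x_t\le3L_m$.*

**Corollary 6.1.** *For every $j$, we have $x(A_j)\le3L$.*

*Proof.* Let $x_t$ and $p_t$ be the totals of the final bundles of $A_j$. A new bundle is opened only on overflow, so $p_t+p_{t+1}>1$. Each bundle, alone and paired with each earlier one, was examined when it received its last member. Hence the incumbent had recorded value at least $L_{t-1}$ whenever a member $v$ of bundle $t$ was priced. This gives $x(v)\ge3L_{t-1}p(v)$. Likewise $L\ge L_m$. Now apply Lemma 6.1. ∎

A seller $v\in S^*$ who rejects has $p(v)<c(v)\le1$. Its price was therefore not capped, and $x(v)\le Kc(v)$. Let $D$ be the set of accepting sellers dropped by the coin in Step 3. Every $v\notin A_i$ satisfies $f(v\mid A_i)\le x(v)$, by submodularity and the choice of $j$. So for each $i$,
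$$f(S^*\cup A_i)\le\sum_{j=1}^{l}x(A_j)+x(D)+Kc(S^*).\tag{6}$$

The next lemma converts such bounds into welfare guarantees at no loss in the ratio.

**Lemma 6.2.** *Let $0<3b\le a\le15b$ and $\mu=a+3b$. In every run,*
$$aL+bKc(S^*)\le\mu\,\big[f(S)-c(S)+c(S^*)\big].$$

### 6.2 Approximation Guarantees

**Theorem 6.1.** *Algorithm 1 achieves:*

*(i) ratio $6$ for monotone submodular valuations, with $l=\theta=1$ and at most $n$ queries;*

*(ii) ratio $18$ for non-monotone submodular valuations, with $l=2$, $\theta=1$ and at most $2n$ queries;*

*(iii) expected ratio $9+6\sqrt2<17.49$ for non-monotone submodular valuations, with $l=1$, $\theta=\sqrt2-1$ and at most $n$ queries.*

*Proof.* In each case we show that $f(S^*)\le\mathbb E[aL+bKc(S^*)]$ and apply Lemma 6.2.

(i) Monotonicity, (6) and Corollary 6.1 give $(a,b)=(3,1)$.

(ii) The sets $A_1$ and $A_2$ are disjoint, so $f(S^*)\le f(S^*\cup A_1)+f(S^*\cup A_2)$. Each term is at most $6L+Kc(S^*)$. This gives $(a,b)=(12,2)$.

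(iii) The coin of $v$ is independent of $x(v)$ and of the response of $v$. Hence $\mathbb E[x(A_1)+x(D)]=\mathbb E[x(A_1)]/\theta$. Lemma A.2, applied to $X\mapsto f(S^*\cup X)$, and (6) give
$$(1-\theta)f(S^*)\le\mathbb E\big[3L/\theta+Kc(S^*)\big].$$
So $b=1/(1-\theta)$ and $a=3b/\theta$. Then $a/b=3(1+\sqrt2)\in[3,15]$ and $a+3b=9+6\sqrt2$. ∎

The constant 6 is exact for Algorithm 1, and bending its price curve does not help.

**Proposition 6.1.** *Let $l=\theta=1$ and replace the offer in Step 2 by $\varphi(x(v)/K)$. Here $\varphi$ is continuous, increases strictly from $\varphi(0)=0$ until it reaches 1, and then stays at 1. The ratio is at least 6 for additive valuations, however the final winners are chosen.*

### 6.3 An Optimal Auction for Large Markets

**Theorem 6.2.** *For monotone submodular valuations, a deterministic online single-offer auction with $n$ queries guarantees*
$$f(S)-c(S)\ge f(S^*)/\mu_\infty-c(S^*)-2f_{\max}.$$
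*By Theorem 4.2, no deterministic single-offer auction has a smaller large-market ratio.*

*Proof.* Write $\mu=\mu_\infty$ and $\beta=\ln\mu=\mu-2>1$. Let $A$ be the set of sellers who have accepted so far. If an arriving seller has $x(v)=f(v\mid A)>0$, offer
$$p(v)=\frac{x(v)}{\max\{\mu,\ \beta f(A\cup\{v\})\}}<1 .$$
At the end, hire the longest affordable suffix $S$ of $A$. Put $V=f(A)$ and $L=x(S)\le f(S)$.

If a suffix is preceded by accepted value $U>0$, its price is at most $\beta^{-1}\ln(V/U)$. So an unaffordable suffix is preceded by value less than $V/\mu$. Therefore $L\ge(1-1/\mu)V-f_{\max}$.

Moreover, $\mu\,p(S)\le\min\{\mu,L\}\le\min\{\mu,\beta V\}$. Using $\mu-1=1+\beta$, we obtain
$$\mu\,[f(S)-c(S)]\ge V+(\beta V-\mu)^+-\mu f_{\max}.$$
A rejecting seller has $x(v)\le c(v)\max\{\mu,\beta(V+f_{\max})\}$. Monotonicity, submodularity and $c(S^*)\le1$ then give
$$f(S^*)-\mu\,c(S^*)\le V+(\beta V-\mu)^++\beta f_{\max}.$$
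Combining the last two displays proves the claim, since $\beta\le\mu$. ∎

## 7 Conclusion and Future Work

All three ratios of Zhang et al. can be improved within their format. For deterministic auctions, however, the monotone ratio cannot go below 5.19, or below 5.82 with strictly increasing online prices. The deterministic monotone large-market ratio is now known exactly, and the deterministic online query complexity is known up to an additive constant.

We have not determined the exact ratio in general markets. For monotone valuations in a prescribed order it lies between 5.19 and 6. The gaps for adaptive order and for non-monotone valuations are wider, and our lower bounds do not cover randomized auctions.

## A Auxiliary Lemmas

**Lemma A.1.** *Let $d\in\{1,2\}$, $1\le\kappa<(1+\sqrt d)^2$ and $\nu\ge1$. There are $\gamma>1$ and $m_0$ with the following property. Let $a_1,\dots,a_m>0$ have partial sums $V_i\le\nu a_i$. Suppose that each $i<m$ satisfies $a_{i+1}\le\gamma a_i$ or $V_i+d\,a_{i+1}/\gamma\le\kappa a_i$. Then $m\le m_0$.*

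*Proof.* Choose $\gamma\in(1,1+1/(2\nu)]$ so that $d'=d/\gamma$ satisfies $\kappa<(1+\sqrt{d'})^2$. Let $r_i=V_i/a_i\in[1,\nu]$. Then $r_{i+1}=1+r_ia_i/a_{i+1}$.

Under the first alternative, $r_{i+1}-r_i\ge1-\nu(\gamma-1)\ge1/2$.

Under the second, $u=\kappa-r_i$ is positive and $a_i/a_{i+1}\ge d'/u$. By the AM–GM inequality,
$$r_{i+1}-r_i\ge1-d'-\kappa+\frac{d'\kappa}{u}+u\ge1-\big(\sqrt\kappa-\sqrt{d'}\big)^2 .$$
This is positive because $1-\sqrt2\le\sqrt\kappa-\sqrt{d'}<1$.

So $r_i$ grows by at least a fixed positive amount at every step while staying at most $\nu$. ∎

**Lemma A.2** ([4, Lemma 2.2]). *If $g$ is non-negative and submodular, and a random set $Y$ contains each element with probability at most $\theta$, then $\mathbb E[g(Y)]\ge(1-\theta)g(\emptyset)$. No independence is required.*

## B Missing Proofs

### B.1 Proof of Lemma 4.1

By the choice of $S^*$, we have $f(T)-1\le f(S^*)-c(S^*)$. The guarantee gives $f(S^*)\le\mu\,(f(S)+c(S^*)+Cf_{\max})$, with $C=0$ for an ordinary ratio. Combine the two and use $(\mu-1)c(S^*)\le\mu-1$. ∎

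### B.2 Proof of Lemma 4.3

Divide all values by $a$. Put $z=1/\nu\le1/2$ and $m=\lceil1/\eta\rceil$. In the continuation, the adversary accepts exactly the prices that are *at least* $1/2$.

Let $s$ be the total newly accepted value and $M$ the largest total value of at most two newly accepting sellers. Let $h$ be the largest newly rejected value, or 0 if there is none.

A newly accepting seller is not affordable together with an old one, and at most two new ones are jointly affordable. So $W\le\max\{1,M\}$. A newly rejected price and the price rejected by the seller of value $y$ sum to less than 1. Lemma 4.2 therefore gives
$$V+y+G\le\nu,\qquad\text{where } G=s+h-\nu(M-1)^+ .$$
It suffices to force $G\ge1+z-\eta$. The adversary first presents a seller of value $z$.

*Case 1: this seller rejects.* Present a seller of value 1. If it accepts, then $(s,h,M)=(1,z,1)$. Otherwise present a seller of value $1+z$. A rejection gives $(s,h,M)=(0,1+z,0)$, and an acceptance gives $(s,h,M)=(1+z,1,1+z)$. Since $\nu z=1$, all three outcomes have $G=1+z$.

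*Case 2: this seller accepts.* Present the values $1-z+jz/m$ for $j=0,\dots,m$, stopping at the first acceptance.

- If none accepts, then $(s,h,M)=(z,1,z)$ and $G=1+z$.
- If the seller with $j=0$ accepts, present another seller of value $z$. Whatever its response, $s+h=1+z$ and $M=1$. So $G=1+z$.
- If the first acceptance has $j\ge1$, put $t=jz/m\le z$. Then $s=M=1+t$ and $h=1-z+t-z/m$. So
$$G=2-z-(\nu-2)t-z/m\ge1+z-\eta .\qquad∎$$

### B.3 Proof of Theorem 4.3

Charge a query to $v$ if it contains $v$ and precedes the offer to $v$. Since the auction is online, no query is charged to two sellers.

*Additive valuations.* Fix $\nu\in(\mu,\lfloor\mu\rfloor+1)$ and use (2). Answer queries as if all values were 1. Give cost 2 to every seller who is charged a query, and cost 0 to the others.

Every uncharged seller must be offered 1. Otherwise, take the first one who is not. Change its cost to 1 and its value to $2\nu$, and give all later sellers cost 2. The history up to its offer is unchanged and the winners have value at most 1, contradicting (2).

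So the auction hires at most one seller, while the uncharged sellers have total cost 0. By (2), there are at most $\lfloor\nu\rfloor\le\mu$ of them.

*Non-monotone valuations.* Fix $\nu\in(\mu,(m+1)/2)$. For $R\subseteq N$, define the submodular function
$$f_R(X)=|X|+m\,|X\cap R|+m\cdot\mathbf 1[X\setminus R\ne\emptyset].$$
The adversary starts with $R=\emptyset$ and answers queries using the current $f_R$. Call a seller *hasty* if at most one query is charged to it. Sellers who are not hasty get cost 2. A hasty seller $v$ is treated as follows.

1. If $p(v)\ge1/m$, it gets cost 0 and accepts.
2. If $p(v)<1/m$ and no query other than $\{v\}$ has contained $v$, it gets cost $1/m$, rejects, and joins $R$. Earlier answers remain valid, because $f_R(\{v\})=m+1$ for every $R$.
3. Otherwise $p(v)<1/m$, and the only query that contained $v$ also contained some $u\ne v$. Then $v$ gets cost $1/m$ and rejects. The valuation becomes
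$$f_R(X)+m(m+1)\cdot\mathbf 1[v\in X,\ u\notin X].$$
The added term is a directed cut function, so it is non-negative and submodular. It vanishes on all earlier queries.

The adversary stops when the third case occurs, when $|R|=m$, or when $m^2$ sellers have accepted. It then gives all later sellers cost 2.

Suppose that it stops. There are at most $m$ winners, all from the first case, so $f(S)\le2m$. In the three situations, respectively, the set $\{v\}$, the set $R$, or the set of accepting sellers has cost at most 1 and value at least $m(m+1)>2m\nu$. This contradicts (2).

So the adversary never stops, and fewer than $m^2+m$ sellers are hasty. Each other seller is charged at least two queries. ∎

### B.4 Proof of Lemma 6.1

Let $V_t=x_1+\dots+x_t$, with $V_0=0$. We prove by strong induction on $t$ that
$$\text{(a)}\quad V_t\le3L_t,\qquad\qquad\text{(b)}\quad V_{t-1}\le\max\{2,\ 3(1-p_t)\}\,L_t .$$
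Since $x_t\le L_t$, both statements follow whenever $V_{t-1}\le2L_t$. This covers $t=1$. It also covers $p_t\ge1/2$, because then $V_{t-1}\le3L_{t-1}\le2x_t$.

Now let $t\ge2$ and $p=p_t<1/2$. Put
$$\tau=\min\{1-p,\ 2/3\},\qquad \alpha=\frac{3\tau}{3\tau-1}\ge2 .$$
If $p_u>\tau$, then $L_{u-1}\le x_u/(3\tau)$ and $L_u\ge x_u$. So $\alpha(L_u-L_{u-1})\ge x_u$, that is,
$$V_u-\alpha L_u\le V_{u-1}-\alpha L_{u-1}.\tag{7}$$

Let $w<t$ be the last index with $p_w\le\tau$, and put $M=x_w$. If there is no such index, put $M=0$. Since $p_{t-1}>1-p\ge\tau$, we have $w\le t-2$ when $w$ exists. In that case $p_w+p\le1$. So in both cases
$$L_t\ge x_t+M\ge3pL_{t-1}+M.\tag{8}$$

We claim that
$$V_{t-1}\le\alpha L_{t-1}+2M,\qquad\text{and}\qquad V_{t-1}\le2L_{t-1}+M\ \text{ if }\tau=2/3.\tag{9}$$
If $w$ does not exist, this follows by iterating (7) from $u=1$. Otherwise, by (7), it is enough to bound $V_{w+1}-\alpha L_{w+1}$ by $2M$, and by $M$ when $\tau=2/3$.

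By (a) at $w-1$ (trivially if $w=1$),
$$x_w+x_{w+1}\ge3(p_w+p_{w+1})L_{w-1}\ge V_{w-1}.$$
Hence $V_{w+1}\le2x_w+2x_{w+1}\le2M+\alpha L_{w+1}$.

If $\tau=2/3$, then $\alpha=2$ and $p_{w+1}>\max\{2/3,1-p_w\}$. By (b) at $w$, we get $x_{w+1}\ge3p_{w+1}L_w\ge V_{w-1}$. Hence $V_{w+1}\le M+2x_{w+1}\le M+2L_{w+1}$. This proves (9).

Two cases remain.

*Case $p\le1/3$.* Here $\tau=2/3$. By (8) and (9),
$$V_t\le2L_{t-1}+(M+x_t)\le3L_t,$$
$$V_{t-1}\le(2-3p)L_{t-1}+(3pL_{t-1}+M)\le3(1-p)L_t .$$

*Case $1/3<p<1/2$.* Here $\alpha=3(1-p)/(2-3p)$. The inequality $\alpha\le6p$ is equivalent to $(2p-1)(3p-1)\le0$, which holds. By (8) and (9),
$$V_{t-1}\le2(3pL_{t-1}+M)\le2L_t .$$

This completes the induction. ∎

### B.5 Proof of Lemma 6.2

Suppose first that $bK\le\mu$. By (5) and $a\le15b$,
$$aL\le\tfrac56\mu L\le\mu\,[f(S)-c(S)].$$
Adding $bKc(S^*)\le\mu c(S^*)$ gives the claim.

Otherwise $K>\mu/b\ge6$, so $K=3L$. Using $c(S^*)\le1$ and (5),
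$$aL+(bK-\mu)\,c(S^*)\le aL+3bL-\mu=\mu(L-1)\le\mu\,[f(S)-c(S)].\qquad∎$$

### B.6 Proof of Proposition 6.1

Let $\nu$ exceed the ratio. Take the unit $H$ so large that a first seller of value 1 is offered 1, and that $K=3L$ once it has accepted. Afterwards a seller of value $sL$ is offered $\psi(s)=\varphi(s/3)$.

Suppose that $\psi(1)>1/2$. Then arbitrarily many sellers of value 1 can accept while $W=1$, contradicting Lemma 4.2.

So $0<\psi(1)\le1/2$, and some $g\ge1$ has $\psi(g)=1-\psi(1)$. Fix $g'>g$ and let sellers of values $1,g',\dots,(g')^k$ accept. Their prices all exceed $1-\psi(1)\ge1/2$, so $L$ is always the latest value.

Next let sellers of values $gL$ and $(1-\eta)L$ reject, where $0<\eta<1$. Their prices sum to less than 1. Finally let a seller of value $L$ accept. Its price is $\psi(1)$, so it is not affordable together with any earlier accepting seller, and $W=L$. Lemma 4.2 gives
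$$\nu\ge\sum_{i=0}^{k}(g')^{-i}+g+2-\eta .$$
Let $k\to\infty$, $\eta\to0$ and $g'\to g$. If $g=1$, the right side is unbounded. Otherwise it tends to $g/(g-1)+g+2\ge6$. ∎
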